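# A Horizon-Free Approach to Preemptive Priority Assignment with Unknown Service Times

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One server handles $K$ classes of jobs. The arrival and service times form an arbitrary, possibly infinite, sequence fixed in advance. Service times lie between $1$ and $P$ and are revealed only by completion. We give a randomised preemptive algorithm whose expected number of jobs at every instant $t$ is at most $CN^*(t)+CK\log_2 2P$. Here $C$ is an absolute constant, and $N^*(t)$ is the least number attainable at $t$, with hindsight, by any schedule that is first come first served within each class. The bound does not depend on the number of jobs, the load or the length of busy periods, and it extends to class holding costs.

Deterministic algorithms lose a factor of order $P$, even with two classes. So do algorithms that are themselves first come first served within classes. For large $P$ the additive term must be at least linear in $K$. Whether its factor $\log P$ is needed is left open.

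## INTRODUCTION

When the mean service times of the classes in a queueing system are known, the $c\mu$ rule tells the server how to rank them [2]. The problem of doing as well without this knowledge goes back to Varshavskii, Meleshina and Tsetlin [3], who studied finite automata by simulation. Meybodi and Lakshmivarahan [1] treated the two class M/M/1 system. They showed that a randomised learning rule settles on the correct ranking with probability arbitrarily close to one.

These works take the parameters to be unknown but fixed. In practice the better class may change many times within one busy period, and the work left by an old mistake remains in the queue. We ask whether a server can keep up indefinitely with the best priority assignment when the jobs follow no probabilistic law at all.

To be precise, let class $c$ have a known holding cost $w_c>0$ per job and unit time, and put $W=w_1+\dots+w_K$. The system starts empty. The server has unit speed and may interrupt and resume jobs. It sees arrivals and classes, and learns a service time only when the job finishes. We assume the following.

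**(A1)** The input is fixed independently of the algorithm's coin tosses and has finitely many arrivals in each bounded interval. Service times in class $c$ lie in $[w_c,Pw_c]$. The number $P$ need not be known.

Two lines of later work are closest to ours. The first concerns learning.

* Krishnasamy et al. [4] obtain constant regret for the empirical $c\mu$ rule in a stable queue with fixed parameters.
* Merlis et al. [5] treat exponential jobs that are all present at the start.
* For adversarial queues, Huang et al. [6] prove stability under a variation condition.
* Lee and Kim [7] study the choice among service channels for one queue. Their adversarial bound grows as the square root of the longest busy period.

The second line is nonclairvoyant scheduling, where total waiting time is compared with the unrestricted optimum. For $n$ jobs with equal costs, randomised multilevel feedback [9] loses a factor $O(\log n)$ [10], and this order is necessary [8]. Constant factors are known with a faster server [11] or with advance information on service times [12]. To our knowledge, no constant factor against priority assignments has been published for arbitrary inputs of unlimited length.

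We obtain such a factor, with an additive term that is also independent of the horizon. The next section gives the algorithm and the results. The proofs follow, and the last section discusses variations and limitations.

## A SCHEDULING ALGORITHM AND STATEMENT OF PROBLEM

### The Benchmark

Let $H(t)$ be the sum of the holding costs of the jobs present at time $t$. Call a schedule *orderly* if it completes the jobs of each class in order of arrival. Every static or dynamic priority assignment with first come first served classes is orderly.

Let $H^*(t)$ be the minimum of $H(t)$ over orderly schedules. The minimiser may know the whole input and may be different for each $t$. When all $w_c=1$ we write $N(t)$ and $N^*(t)$.

### The Algorithm

There are levels $\ell=0,1,2,\dots$. At each level every class has a *buffer* and a *stack*, both kept in order of arrival. The *quantum* of class $c$ at level $\ell$ is $2^\ell w_c$. New jobs enter the buffer of level $0$. All coins are fair and independent. There are two kinds of operation, trials and reviews.

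**Step 1 (Trial).** A trial is pending whenever a buffer is nonempty. Move the oldest job of the buffer to the corresponding stack and toss a coin. Serve the stack for one quantum, newest job first on heads and oldest job first on tails. Stop early if the stack empties. Trials of the same class and level are performed one after another.

**Step 2 (Promotion).** Level $\ell$ has a clock, which runs whenever no operation at levels $0,\dots,\ell$ is pending or unfinished. The times at which it reaches a positive multiple of
$$\sigma_\ell=2^{\ell+2}W$$
are the *promotion instants* of level $\ell$. At each of them, before any operation starts, every nonempty stack of level $\ell$ moves as one *batch* to the buffer of its class at level $\ell+1$.

**Step 3 (Review).** When a batch enters a buffer, toss a coin. On tails do nothing. On heads serve that buffer for one quantum of its own level, newest batch first and oldest job first within a batch. Stop early if the buffer empties.

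**Step 4 (Order of work).** Lower levels preempt higher ones. Within a level, reviews preempt trials. Remaining ties are broken by class number. Interrupted operations are resumed. If there is no operation to perform, the server idles.

The reviews caused by a promotion from level $\ell$ last at most $2^{\ell+1}W<\sigma_\ell$ in total. They are served whenever the clock of level $\ell$ runs. Hence they end before the next promotion from that level.

As in [1], we neglect overhead.

**(A2)** Coin tosses, bookkeeping and preemptions take no time.

**Theorem 1.** *There is an absolute constant $C$ such that, under (A1) and (A2), the algorithm satisfies*
$$E\,H(t)\le C\,H^*(t)+C\,W\log_2 2P\qquad\text{for every }t\ge0 .$$

In words, the expected cost stays within a constant factor of the cost of every priority assignment at once, apart from an allowance that never grows with time. The next theorem shows that several features of this result are forced.

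**Theorem 2.** *Let all $w_c=1$. The inputs below satisfy (A1).*

*(a) Let $K=2$, $P\ge4$ and $m\ge1$. For every deterministic algorithm there are an input and a time at which it has at least $\lfloor P/4\rfloor m/2$ jobs, while a static preemptive priority rule has at most $m$.*

*(b) Let $K=2$ and $m\ge1$. Consider any randomised algorithm that only ever serves the oldest job of a class. There are an input and a time at which it has at least $(m/2-2)P$ jobs in expectation, while a static priority rule has at most $m+1$.*

*(c) For every $C'>0$ there are $P$ and $\gamma>0$ with the following property. For all large $K$ and every randomised algorithm, some input and time have $E\,N(t)\ge C'N^*(t)+\gamma K$.*

Any nonpreemptive rule that never idles unnecessarily has $N(t)\le PN^*(t)+1$, by comparison of workloads. Thus the algorithms in (a) and (b) cannot improve on the trivial factor by more than a constant, whatever additive term is allowed. Part (b) includes the rules of [1] and [3].

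## PROOF OF THE MAIN RESULT

We first prove two facts about coin tossing. They show that each buffer and stack holds few jobs relative to the work it contains. We then bound that work in terms of $H^*(t)$.

Let $\xi_1,\xi_2,\dots$ be independent fair bits. A *walk* is a finite sequence
$$X_j=a_j-(\xi_1+\dots+\xi_j),\qquad j\ge1,$$
where the $a_j$ are arbitrary real constants. Let $\tau$ be the first $j$ with $X_j>0$, or $\infty$ if there is none.

**Lemma 1.** *There is an absolute constant $v\ge1$ such that every walk satisfies*
$$E\,\#\{j<\tau:X_j\ge-1\}\le v .$$

*Proof.* Fix $n$. Let $v(h)\le n$ be the supremum of $E\,\#\{j<\tau:X_j\ge-h\}$ over walks of length at most $n$.

Take a large integer $h$ and put $k=h^2$ and $z=\lceil2\sqrt{\ln h}\rceil+1$. For $j>k$ write $X_j=Y_j+D_j$, where
$$Y_j=a_j-k/2-(\xi_1+\dots+\xi_{j-k}).$$
Then $Y$ is itself a walk, indexed by $j-k$. The variable $D_j$ is a centred binomial variable on $k$ tosses, independent of $\mathcal F_{j-k}=\sigma(\xi_1,\dots,\xi_{j-k})$.

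Call $j>k$ *live* if $\tau>j-k$. This event belongs to $\mathcal F_{j-k}$. A live $j$ with $X_j>0$ satisfies $j-k<\tau\le j$, and at most $k$ indices do so. Therefore
$$E\sum_{j\text{ live}}\Pr(X_j>0\mid\mathcal F_{j-k})\le k. \tag{1}$$

We draw two conclusions from (1). First, Stirling's formula applied to one binomial term gives $\Pr(D_j>zh)\ge h^{-9+o(1)}\ge h^{-10}$ for large $h$. So the expected number of live $j$ with $Y_j\ge-zh$ is at most $h^{12}$.

Second, $\Pr(D_j\ge0)\ge1/2$, so the expected number of live $j$ with $Y_j>0$ is at most $2k$. The live indices form an initial segment. Cut this segment at the indices where $Y_j>0$. These are stopping times for $Y$, and after each of them $Y$ is conditionally a walk. Hence, for every $g$,
$$E\,\#\{j\text{ live}:-g\le Y_j\le0\}\le(2k+1)\,v(g).$$

If $-(i+1)h\le Y_j<-ih$ with $i\ge z$, Hoeffding's inequality gives $\Pr(X_j\ge-h\mid\mathcal F_{j-k})\le e^{-2(i-1)^2}$. Every $j$ with $k<j<\tau$ is live. Combining these estimates,
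$$v(h)\le h^2+h^{12}+3h^2\sum_{i\ge z}e^{-2(i-1)^2}\,v\big((i+1)h\big). \tag{2}$$

Let $B$ be the supremum of $v(h)/h^{13}$ over integers $h\ge h_0$. It is finite. Since $e^{-(i-1)^2}\le h^{-4}$ for $i\ge z$, inequality (2) yields
$$B\le1+3Bh_0^{-2}\sum_{i\ge1}e^{-(i-1)^2}(i+1)^{13}\le1+B/2$$
for a sufficiently large absolute constant $h_0$. Thus $v(1)\le v(h_0)\le2h_0^{13}$, whatever the value of $n$. ∎

Put $b=\lceil4v\rceil$. A *pile* is formed as follows. Items of fixed positive sizes $x_1,\dots,x_n$ are placed on top of one another. After item $i$ is placed, $\xi_i$ units are removed from the top, or everything if less is present.

Fix $k\le n$. *List* the surviving items of index at most $k$, newest first. Let $e_1,e_2,\dots$ be their remaining sizes.

**Lemma 2.** *There is a nonnegative integer function $G$ of the bits, with $\Pr(G\ge u)\le3^{-u}$ for all integers $u\ge0$, such that every position $g$ in the list satisfies*
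$$g\le2b(e_1+\dots+e_g)+b(1+G).$$

*Proof.* Condition on $\xi_{k+1},\dots,\xi_n$. The removals after step $k$ reach into the first $k$ items to a depth
$$d=\max_{k\le i\le n}\ \sum_{k<j\le i}(\xi_j-x_j),$$
which is now a constant. Consider the walk
$$X_j=\sum_{i=k-j+1}^{k}(x_i-\xi_i)-d,\qquad1\le j\le k.$$
By Lindley's recursion, the remaining size of items $k-j+1,\dots,k$ is $\max(0,X_1,\dots,X_j)$. So the listed items correspond to the strict positive records of $X$, and $e_1+\dots+e_g$ is the $g$th record value.

Divide the records into consecutive groups of $b$. Call a group *short* if it is complete and raises the record value by at most $1$. Suppose the preceding group ended at value $y$, with $y=0$ for the first group. Apply Lemma 1 to the continuation of $X-y-1$. The conditional expected number of further records of value at most $y+1$ is at most $v$. Hence the next group is short with conditional probability at most $v/b\le1/4$.

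Let $Z_q$ be the number of short groups among the first $q$. Then $3^{2Z_q-q}$ is a supermartingale, so $G=\max_{q\ge0}(2Z_q-q)$ has the stated tail. For $q=\lfloor g/b\rfloor$ we have $e_1+\dots+e_g\ge q-Z_q$. Consequently
$$g\le b(q+1)=2b(q-Z_q)+b(1+2Z_q-q)\le2b(e_1+\dots+e_g)+b(1+G).\qquad∎$$

**Corollary 1.** *Remove at most one further unit from the top of the pile and any amount from its bottom. Both amounts may depend on the bits. If the listed items that still survive have total size $\rho$, then they are among the first $g$ in the list, where*
$$g\le2b\rho+b(4+G).$$

*Proof.* Let $g$ be the position of the oldest listed survivor, or $0$ if there is none. The first $g-1$ listed items have lost at most one unit in all. Apply Lemma 2 to $g-1$, using $e_1+\dots+e_{g-1}\le\rho+1$. ∎

We now return to the queue. Fix the input, the time $t$, and an orderly schedule attaining $H^*(t)$. Call the jobs present in that schedule at $t$ *exceptional*. Call the other jobs that have arrived by $t$ *ordinary*. This division does not depend on the coins, and it has two properties.

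**(P1)** In each class, the ordinary jobs precede the exceptional ones.

**(P2)** For each $s\le t$, the ordinary jobs arriving in $[s,t]$ have total service time at most $t-s$.

**Lemma 3.** *Consider any buffer or stack, with quantum $\theta$. Let $M$ be the number of ordinary jobs in it at time $t$, and let $\rho$ be their remaining work. Then*
$$E\,M\le C_1\,(E\rho/\theta+1),\qquad C_1=34b^2 .$$

*Proof.* Jobs in a buffer of level $0$ have received no service. There $M\le\rho/\theta$ by (A1).

*Stacks.* Fix a class $c$ and a level $\ell$, with quantum $\theta$. The evolution of levels $0,\dots,\ell$ is unaffected by higher levels. Condition on all coins of levels $0,\dots,\ell$ except the trial coins of this one stack.

The rest of these levels depends on the stack only through the durations of its trials. Those durations depend only on its total work, which changes in the same way on heads and on tails. Hence the conditioning fixes:

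* which jobs enter the stack, at what times, and with what remaining work;
* the promotion instants of level $\ell$;
* the total work of each promoted batch.

Call the jobs that enter the stack between consecutive promotion instants, up to time $t$, a *cohort*. Consider a cohort of $n$ jobs. In units of $\theta$, form the pile of its first $n-1$ jobs, with $\xi_i=1$ for heads.

After $n-1$ trials, the actual stack is this pile with some work removed from the bottom. Indeed, this relation is preserved when a job is added, when both lose one unit from the top, and when the stack alone is served from the bottom. The last trial removes at most one further unit, from the top or from the bottom. If the cohort then becomes a batch in the next buffer, it loses work only at its oldest end, both in reviews and by transfers to the next stack.

By (P1), the ordinary jobs are a fixed initial segment of the cohort. Let $M_\beta$ and $\rho_\beta$ be the number and remaining work of the ordinary jobs of cohort $\beta$ that are in this stack or the next buffer at time $t$. Counting the last job separately, Corollary 1 gives
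$$M_\beta\le2b\rho_\beta/\theta+b(5+G_\beta). \tag{3}$$
Each $G_\beta$ has the tail given in Lemma 2, so $E\,G_\beta\le1/2$. Applying (3) to the current cohort proves the lemma for stacks.

*Buffers of level $\ell+1$.* Keep the same conditioning. The $G_\beta$ are then independent, since they depend on disjoint sets of coins. The number $n$ of batches that enter the buffer by time $t$ is fixed, and so are their total sizes.

In units of the buffer's quantum $2\theta$, form a pile whose items are the first $n-1$ batches, with the review coins as bits. Trials remove work only from the bottom of the buffer. The last review removes at most one unit from the top. So Corollary 1 applies to this pile as well.

Let $k$ be the number of these $n-1$ batches whose cohorts are entirely ordinary. By (P1), only batches $1,\dots,k+1$ can contain ordinary jobs. Those among the first $k$ that are still present lie in the first $g$ positions of the list, where
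$$g\le b\rho/\theta+b(4+G). \tag{4}$$

The list depends only on the batch totals and the review coins. It is therefore independent of the $G_\beta$. The tail bound gives $E\,2^{G_\beta}\le2$, so the partial products of $2^{G_\beta-1}$ along the list form a supermartingale. Let $G'$ be the largest partial sum of $G_\beta-1$ along the list, the empty sum included. Then $\Pr(G'\ge u)\le2^{-u}$ and $E\,G'\le1$.

Sum (3) over the first $g$ listed batches and batch $k+1$, if it exists. This gives
$$M\le2b\rho/\theta+b(6g+G')+b(5+G_{k+1}).$$
Inserting (4) and taking expectations, we obtain $E\,M\le16b^2E\rho/(2\theta)+34b^2$. ∎

Let $R_\ell$ be the remaining work of the ordinary jobs at level $\ell$ at time $t$. For a job $y$, let $w_y$ be its holding cost and $\lambda(y)$ the highest level it has reached by $t$.

**Lemma 4.** *For every outcome of the coins,*
$$R_\ell\le2^{\ell+3}W+4\sum_{\substack{y\text{ exceptional}\\ \lambda(y)\le\ell}}2^{\lambda(y)}w_y .$$

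*Proof.* Put $t_{\ell+1}=t$. Let $t_\ell$ be the last promotion instant of level $\ell$ at or before $t$. For $i<\ell$, let $t_i$ be the last promotion instant of level $i$ strictly before $t_{i+1}$. Use $0$ when there is none. Let $J$ be the set of jobs arriving in $[t_0,t]$.

Just before a promotion instant of level $i$, the buffers of that level are empty. By induction on $i$, from time $t_i$ onwards every job that arrived before $t_0$ is either finished or above level $i$. A second induction shows that no job of $J$ is promoted from level $i$ at or before $t_i$. So $J$ contains all jobs at level $\ell$ at time $t$, and $\lambda(y)\le\ell$ for all $y\in J$.

During $[t_i,t_{i+1}]$, whenever the server is not working on $J$, the clock of level $i$ runs. It runs for at most $\sigma_i$ in this interval. Thus $J$ receives at least
$$t-t_0-\sum_{i\le\ell}\sigma_i\ \ge\ t-t_0-2^{\ell+3}W$$
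units of service. By (P2), $R_\ell$ is therefore at most $2^{\ell+3}W$ plus the service given to the exceptional jobs of $J$.

To bound that service, let a trial be *owned* by the job it moves, and a review by the newest job of the entering batch. An operation serves only jobs of its owner's class that are no newer than the owner. If it serves an exceptional job of $J$, then by (P1) its owner is also an exceptional job of $J$. A job $y$ owns at most two operations at each level it reaches. Their total length is at most $2\sum_{i\le\lambda(y)}2^iw_y\le4\cdot2^{\lambda(y)}w_y$. ∎

**Proof of Theorem 1.** Let $L=\lceil\log_2P\rceil$. At level $L$ every trial finishes its job, so no job goes higher. The exceptional jobs contribute at most $H^*(t)$ to $H(t)$.

Multiply the bound of Lemma 3 by $w_c$ and sum over all buffers and stacks:
$$E\,H(t)\le H^*(t)+C_1\sum_{\ell=0}^L\big(2^{-\ell}E\,R_\ell+2W\big).$$
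By Lemma 4,
$$\sum_{\ell=0}^L2^{-\ell}R_\ell\le8W(L+1)+4\sum_{y\text{ exceptional}}w_y\sum_{\ell\ge\lambda(y)}2^{\lambda(y)-\ell}= 8W(L+1)+8H^*(t).$$
Hence $E\,H(t)\le(1+8C_1)H^*(t)+10C_1W(L+1)$. Since $L+1\le2\log_2 2P$, the theorem holds with $C=20C_1$. ∎

**Proof of Theorem 2.**

(a) Put $R=\lfloor P/4\rfloor$ and $D=Pm/4$. We construct the input while running the algorithm for $R$ rounds of length $2D$. Each round begins with the arrival of a group of $m$ jobs of one class.

At most one group is *marked*. The new group belongs to the class opposite to the marked group, or to class $1$ if there is none. If it receives at least $D$ units of service during its round, the mark passes to it. A job finishes only upon receiving $P$ units.

At $t=2DR$, give each unfinished job the service time $\min(P,\text{service received}+1)$. This input is consistent with the run. At most $2DR/P=Rm/2$ jobs have finished, and the total remaining work is at most $Rm\le D$.

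Let $s$ be the start of any round. At least $D$ units of $[s,t]$ were not spent on the finally unmarked jobs arriving from $s$ onwards. If the finally marked group arrives at or after $s$, its own service accounts for this. Otherwise the group arriving at $s$ received less than $D$ in its round of length $2D$.

So for every such $s$, these unmarked jobs have total service time at most $t-s$. Any nonidling schedule that gives unmarked jobs preemptive priority therefore finishes them by $t$. The marked group is the last of its class, so priority to the other class is such a schedule.

(b) Release $m$ jobs of service time $P$ in each class at time $0$. Let $R_1,R_2$ be the numbers remaining at time $mP$. Their sum is at least $m$, so we may suppose $E\,R_1\ge m/2$. At most one job per class is partly served. The remaining work is thus at least $(R_1+R_2-2)P$.

Release one unit job of class $1$ at each of the times $mP,mP+1,\dots,t$, where $t=mP+\lceil mP\rceil$. If a long job of class $1$ remains at $t$, then no unit job has been served and $N(t)\ge mP\ge R_1P$. Otherwise the workload at $t$ is still at least $(R_1+R_2-2)P$, of which at most $R_2P$ is in class $2$ and the rest is in unit jobs. In both cases $N(t)\ge(R_1-2)P$. Priority to class $1$ leaves $m+1$ jobs.

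(c) We adapt the memoryless example of [8]. Put $q=\lceil2C'\rceil+2$ and $P=q+1$. Release one job per class at time $0$. Let the service times $p$ be independent, with $\Pr(p=i)=2^{-i}$ for $1\le i\le q$ and $\Pr(p=P)=2^{-q}$. Take
$$t=K\,E[p\,\mathbf 1\{p\le q\}]=K\big(2-(q+2)2^{-q}\big).$$

Whenever a job's attained service reaches an integer in $[1,q]$, it finishes with conditional probability $1/2$. There are at most $t$ such events by time $t$. Hence
$$E\,N(t)\ge K-t/2-K2^{-q}=Kq\,2^{-q-1}.$$

The benchmark may serve the jobs with $p\le q$ first. Their total work has mean $t$ and variance at most $6K$. Thus $E\,N^*(t)\le K2^{-q}+\sqrt{6K}+1$. For large $K$ it follows that $E\,N(t)-C'E\,N^*(t)\ge2^{-q-1}K$. Some fixed input attains at least this difference. ∎

## DISCUSSION

1. Geometrically increasing quanta, and volume arguments like Lemma 4, come from the analysis of multilevel feedback [9], [10]. The description of a last come first served queue by the records of a reversed walk is classical; see [13]. The difficulty in a long run is that rare bad outcomes accumulate. A job may survive its quantum with almost no work left, and the schedule may then leave that level for good. Here a trial coin decides who is served but not for how long. The moment at which a level is left therefore cannot depend on the trial coins of that level. Lemma 1 then takes the place of a union bound over all jobs.

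2. Idling can be avoided. Simulate the algorithm, and serve any waiting job whenever the simulation idles or works on a job that has really finished. No job finishes later as a result. For a finite input, integrating Theorem 1 over the busy periods shows that the expected total holding cost is at most $C$ times that of the best orderly schedule, plus $CW\log_2 2P$ times the total service time. If the simulation is restarted whenever the system empties, $P$ need only refer to the current busy period.

3. The lower limit on service times is used only for the buffers of level $0$. Without it, the same proof gives Theorem 1 with the extra term $\sum_cw_c\Delta_c$. Here $\Delta_c$ is the largest value of
$$(\text{number of jobs})-(\text{total service time})/w_c$$
over runs, possibly empty, of consecutive class $c$ jobs that have arrived by $t$. With remark 2, the bound therefore applies path by path to the exponential inputs of [1], provided preemption is allowed. In that case $P$ and $\Delta_c$ are random quantities determined by the current busy period.

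4. The constant $C$ is large, and we have not tried to optimise it. For a stationary system, rules that learn the parameters [1], [4] give sharper conclusions, and [1] does so without preemption. Our bound holds in expectation at each fixed time, for inputs that do not react to the coins. The construction in Theorem 2(a) shows that an input which does react can force a factor of order $P$.

5. We have not removed the factor $\log P$, nor shown that it is necessary. It arises because each level may retain a constant number of jobs per class. Removing it would give, for equal costs, a competitive ratio against all priority assignments that depends on $K$ alone.
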